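# O(log(1/ε)) Header Bits Realize Any Single-Unicast Flow within ε in Throughput and Maximum Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sender streams traffic to one receiver over several paths of a network whose link costs and delays are non-decreasing in the traffic. A maximum delay guarantee for such a flow presumes that every packet stays on its assigned path. If nodes only split traffic in the right proportions, slow parts of different paths can be combined. We ask how many header bits are needed to keep the guarantee, when each node forwards at random according to a label in the header. Path identifiers and time-expanded networks need more bits as the network grows. We show that this growth disappears once a small slack is allowed. Every flow can be realized with $O(\log(1/\epsilon))$ rewritable bits so that (i) no link load increases, and hence neither does the cost, (ii) a $1-\epsilon$ fraction of the throughput is kept, and (iii) every packet arrives within $1+\epsilon$ times the original maximum delay. This number of bits is optimal in the worst case, up to a constant factor. A larger number of bits, still depending only on $\epsilon$, suffices when nodes cannot rewrite the label. As an application to constant link delays, we round delay-bounded flows to unsplittable streams with $O(\epsilon)$ slack in throughput and delay, whenever every capacity exceeds every stream rate by a factor $\mathrm{poly}(1/\epsilon)$. Our constants are large, and the results are structural.**

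## I. Introduction

We study single-unicast communication over a multi-hop network with traffic-dependent link costs and delays. Liu, Zeng, Chen, and Liu [1] formulate the problem of minimizing cost in this setting under a throughput requirement and a maximum delay constraint. Their motivation is real-time IoT traffic on edge computing platforms, where the deadline applies to all packets.

Cost and throughput depend only on link loads. Maximum delay also depends on how those loads are assembled into paths, and the two algorithms of [1] differ in this respect. The approximation algorithm chooses a path decomposition and removes its slowest paths, so its guarantee needs packets to follow the remaining paths. The heuristic returns link loads that meet the deadline under every decomposition, so its packets need to remember nothing.

This difference raises a question: *how much must a packet remember for a flow to keep its cost, throughput, and maximum delay?* We measure memory by the number $K$ of values of a header label. The case $K=1$ is hop-by-hop splitting [4]. Rewritable labels model label switching [5], and read-only labels model multi-topology routing [6].

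**Existing results.** Studies of maximum delay under traffic-dependent delays [1]–[3] work with path flows and do not count forwarding state. Two standard methods implement such a flow on a graph $(V,E)$ (see Tab. I). One gives each path an identifier, and $|E|$ paths suffice by Carathéodory's theorem. The other records elapsed time, rounded to one of $O(|V|/\epsilon)$ values, as in the time-expanded networks of [7]. Similarly, the distributed algorithms of [8] store a flow value for each link and each remaining length. We know of no earlier bound independent of both network size and hop count that keeps throughput and maximum delay near their original values.

The closest structural results concern integrality. With unit capacities and an exact hop bound, the integrality gap of length-bounded flows is unbounded [9], and near-optimal flows can require a combination of linearly many integral flows in the hop bound [8]. Randomized rounding [11] loses only an $\epsilon$ fraction of throughput, but needs capacities of order $\epsilon^{-2}\log|E|$.

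TABLE I. LABELS NEEDED TO IMPLEMENT A FLOW. NO METHOD INCREASES THE COST.

| Method | Labels | Rewriting | Throughput ratio | Delay ratio |
|---|---|---|---|---|
| Path identifiers | $\lvert E\rvert$ | no | $1$ | $1$ |
| Rounded elapsed time | $O(\lvert V\rvert/\epsilon)$ | yes | $1$ | $1+\epsilon$ |
| Program of [1] (Thm. 2) | $1$ | no | $1-\epsilon$ | $1/\epsilon$ |
| **Thm. 3** | $O(\epsilon^{-42})$ | yes | $1-\epsilon$ | $1+\epsilon$ |
| **Thm. 4** | $2^{O(\epsilon^{-4}\log(1/\epsilon))}$ | no | $1-\epsilon$ | $1+\epsilon$ |

**Contributions.** All our results concern one sender and one receiver in a directed network.

▷ We prove that $\mathrm{poly}(1/\epsilon)$ rewritable labels realize any flow within $\epsilon$ in throughput and maximum delay (Thm. 3), and that $\Omega(1/\epsilon)$ labels can be necessary (Thm. 1). The worst-case header length is therefore $\Theta(\log(1/\epsilon))$ bits.

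▷ We prove that a bounded number of read-only labels also suffices (Thm. 4). Thus, up to $\epsilon$, every delay-bounded flow is a sum of boundedly many flows, each of which meets the deadline under every decomposition.

▷ We observe that the $(1-\epsilon,1/\epsilon)$ guarantee of [1] can be achieved without a label (Thm. 2), and that it is exactly the best possible without one (Thm. 1).

▷ For constant link delays, we remove the dependence on network size from the capacity condition for rounding, at the price of a factor $1+\epsilon$ in delay (Thm. 5).

We have not optimized the exponents. On networks of realistic size, the standard methods give smaller bounds.

## II. Problem Definition

Let $G=(V,E)$ be a directed graph, possibly with parallel links, with a sender $s$ and a receiver $t$. We may assume that no link enters $s$ or leaves $t$. A link $e$ with load $x_e$ has delay $d_e(x_e)$ and unit cost $c_e(x_e)$. Both functions are non-negative and non-decreasing.

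A flow $f$ assigns rates to simple $s$–$t$ paths. We write $x_e(f)$ for its link loads, $|f|$ for its throughput, and $\mathcal C(f)=\sum_e x_e(f)\,c_e(x_e(f))$ for its cost. Its maximum delay $\mathcal M(f)$ is the largest delay of a path with positive rate. The problem of [1] is

$$(\mathsf{DTC}):\quad \min\ \mathcal C(f)\quad\text{s.t.}\quad \mathcal M(f)\le D,\quad |f|=R.$$

**Labeled routing.** The graph $G_K$ has a node $(v,\lambda)$ for each $v\in V$ and $\lambda\in\{1,\dots,K\}$. For each link $(u,v)$ and all $\lambda,\lambda'$, it has an arc from $(u,\lambda)$ to $(v,\lambda')$. A *$K$-label routing* $h$ is an acyclic flow in $G_K$ from the copies of $s$ to the copies of $t$.

To run $h$, the sender draws an initial label $\lambda$ in proportion to the flow leaving $(s,\lambda)$. A packet at $v$ with label $\lambda$ then draws an arc out of $(v,\lambda)$ in proportion to the arc flows. This arc gives its next link and its next label.

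The load $x_e(h)$ is the total flow on the copies of $e$, and the loads determine $\mathcal C(h)$ and $|h|$. Every sender-to-receiver path in the support of $h$ is taken with positive probability. We therefore define $\mathcal M(h)$ as the largest delay of *any* such path.

A routing is *read-only* if it uses only arcs with $\lambda=\lambda'$, and *label-free* if $K=1$. We say that $h$ *$\epsilon$-realizes* $f$ if

$$x_e(h)\le x_e(f)\ \ \forall e\in E,\qquad |h|\ge(1-\epsilon)|f|,\qquad \mathcal M(h)\le(1+\epsilon)\mathcal M(f). \tag{1}$$

The first condition implies $\mathcal C(h)\le\mathcal C(f)$. The lost throughput is traffic that is never sent, so no packet is dropped in the network.

We first give limits on what few labels can do. They hold even for convex, differentiable delays and with no restriction on cost.

*Theorem 1:* (a) Let $\epsilon\in(0,1)$, $K\ge1$, and $0<\alpha<1/(K\epsilon)$. Some feasible instance of DTC has no read-only $K$-label routing with $|h|\ge(1-\epsilon)R$ and $\mathcal M(h)\le\alpha D$.

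(b) Let $\epsilon\in(0,1/10]$. In some feasible instance of DTC, every $K$-label routing with $|h|\ge(1-\epsilon)R$ and $\mathcal M(h)\le(1+\epsilon)D$ has $K\ge1/(6\epsilon)$.

*Proof:* See the Appendix. ∎

## III. Extending Existing Solutions to Our Problem

Consider the convex program behind the heuristic of [1], with the deadline relaxed to $D/\epsilon$. Its variable is an edge-based $s$–$t$ flow $x$:

$$\min\ \mathcal C(x)\quad\text{s.t.}\quad |x|-\frac{\epsilon}{D}\sum_e x_e\,d_e(x_e)\ \ge\ (1-\epsilon)R. \tag{2}$$

*Theorem 2:* Assume, as in [1], that the link functions are convex and that $c_e(x)>0$ for $x>0$. Let $f_{\mathsf{OPT}}$ be optimal for DTC, with $D>0$, and let $\epsilon\in(0,1)$. Then (2) is feasible, and each of its optimal solutions is a label-free routing $h$ with

$$\mathcal C(h)\le\mathcal C(f_{\mathsf{OPT}}),\qquad |h|\ge(1-\epsilon)R,\qquad \mathcal M(h)\le D/\epsilon.$$

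*Proof:* The total delay of $f_{\mathsf{OPT}}$ is at most $DR$, so it is feasible for (2). This gives the cost bound, and the constraint gives the throughput bound.

The rest is the argument of [1, Lem. 3]. Suppose the support of $h$ contains a cycle, or an $s$–$t$ path of delay above $D/\epsilon$. Removing a small rate $\delta$ along it lowers the total delay by at least $\delta$ times its delay. The constraint still holds and the cost strictly falls, a contradiction. ∎

Without the cost, such a guarantee also follows from the bicriteria bounds for Nash flows [3], [10]. By Thm. 1(a) with $K=1$, the ratio $1/\epsilon$ cannot be improved.

To go further with labels, we need a two-sided version of this argument for pieces of a flow. From now on, links have fixed lengths $\ell_e\ge0$.

**Bundles.** A *bundle* $F$ is a finite family of walks with positive rates and arbitrary endpoints. Single-node walks are allowed. We write $|F|$ for its total rate, $x(F)$ for its load vector, and $\ell(F)=\sum_e\ell_ex_e(F)$. The rates starting and ending at $v$ are $F^-(v)$ and $F^+(v)$. We write $F'\preceq F$ if $x(F')\le x(F)$, $F'^-\le F^-$, and $F'^+\le F^+$.

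**Blocks.** A *block of span $H$* is a bundle $g$ with a potential $\varphi:V\to[0,H]$ such that

$$\varphi(v)-\varphi(u)\ge\ell_e\quad\text{for every link }e=(u,v)\text{ used by }g.$$

Any walk on the links of such a block has length at most $H$.

**Shares.** Let $w_1,w_2,\dots$ be non-negative node functions with $\sum_iw_i\le F^-$. The *share of $F$ for $w_i$* is obtained by multiplying the rate of each walk starting at $v$ by $w_i(v)/F^-(v)$. Its start rates are $w_i$, and the sum of the shares is $\preceq F$. A share of a block is a block of the same span.

*Lemma 1:* For every bundle $F$ and $\theta>0$, there are a block $g$ of span $\theta$ and a bundle $F'$ such that

(i) $g+F'\preceq F$ and $|g|+|F'|=|F|$;

(ii) every walk of every bundle $F''\preceq F'$ has length at least $\theta$.

In particular, $|g|\ge|F|-\ell(F)/\theta$.

*Proof:* Add a source with a zero-length arc to each $v$ carrying $F^-(v)$, and a sink with a zero-length arc from each $v$ carrying $F^+(v)$. Together with $x(F)$, this is a source-to-sink flow $z$. Choose a flow $0\le y\le z$ maximizing $\theta|y|-\ell(y)$. After canceling cycles, we may assume that $y$ is acyclic. Let $g$ be a path decomposition of $y$, and let $F'$ consist of the paths in a decomposition of $z-y$. This gives (i).

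A source-to-sink path in the support of $y$ has length at most $\theta$, since otherwise we could remove some rate from it and improve $y$. Let $\varphi(v)$ be the length of a longest path from the source to $v$ in this support, and let $\varphi=0$ outside the support. Every such path extends to the sink, so $\varphi\le\theta$ and $g$ is a block.

A source-to-sink walk in the support of $z-y$ has length at least $\theta$, since otherwise we could add some rate along it and improve $y$. This gives (ii). Finally, $\theta|F'|\le\ell(F')\le\ell(F)$. ∎

The objective $\theta|y|-\ell(y)$ is the one Ford and Fulkerson [12] use for dynamic flows. Up to scaling, it is also the left side of the constraint in (2).

## IV. A Construction with Rewritable Labels

We cut the paths of a flow into $k$ stages of equal duration and replace each stage by a few blocks. A block can be much slower than the stage it replaces, but the spans are nearly correct on average. A packet records its stage, its current block, and the sum of the spans it has used. This sum concentrates when $k$ is large.

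The difficulty is that consecutive stages must fit together. Their endpoint rates have to match with error well below $1/k$, while the spans stay well below $k$. Lem. 1 alone gives error $1/\theta$ at span $\theta$, which cannot meet both needs. Lem. 3 removes this conflict.

Fix an integer $q\ge2$, and put $\rho=q/(q-1)\le2$ and $\mathcal H=\{1/q,2/q,\dots,q\}$.

*Lemma 2:* Let $F$ be a bundle whose walks have length at most $1$. There are at most $q^2$ blocks $g_i$, with spans $H_i\in\mathcal H$, such that

$$\sum_ig_i\preceq\rho F,\qquad \sum_i|g_i|=|F|,\qquad \sum_iH_i|g_i|\le(1+1/q)|F|.$$

*Proof:* Assume $|F|>0$ and put $F_0=F$. For $i=1,\dots,q^2$, apply Lem. 1 to $F_{i-1}$ with $\theta=H_i=i/q$, obtaining $g_i$ and $F_i$. By (ii), the walks of $g_i$ have length at least $H_i-1/q$, and those of $F_{q^2}$ have length at least $q$. With $A=\sum_i|g_i|$, we get

$$|F|\ \ge\ \ell(F)\ \ge\ \sum_i(H_i-1/q)|g_i|+q\,(|F|-A).$$

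Hence $A\ge|F|/\rho$ and $\sum_i(H_i-1/q)|g_i|\le A$. Multiplying all rates by $|F|/A$ proves the lemma. ∎

The next lemma makes the endpoint error arbitrarily small without increasing the spans. Its averaging argument follows Blackwell's proof of approachability [13], whose convergence rate does not depend on the dimension.

*Lemma 3:* Let $F$ be a bundle whose walks have length at most $1$, and let $N\ge1$ be an integer. There are at most $4N^3q^2$ blocks $g_i$, with spans $H_i\in\mathcal H$, whose sum $g$ satisfies

$$x(g)\le\rho\,x(F),\qquad g^-\le F^-,\qquad g^+\le F^+, \tag{3}$$

$$|g|\ge\big(1-4/\sqrt N\big)|F|,\qquad \sum_iH_i|g_i|\le(1+1/q)|F|. \tag{4}$$

*Proof:* Normalize $|F|=1$. Let $\Omega$ be the disjoint union of the start nodes and the end nodes of $F$. Weight the former by $F^-$ and the latter by $F^+$. The total weight is $2$, and all norms and inner products on $\Omega$ use these weights.

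We run $N$ rounds and maintain an error function $S_n:\Omega\to[-n,n]$, starting from $S_0=0$. In round $n$, group the walks of $F$ by the pair

$$\big(\lfloor S_{n-1}(\text{start})\rfloor,\ \lfloor S_{n-1}(\text{end})\rfloor\big).$$

There are at most $4N^2$ groups. Apply Lem. 2 to each group, and let $g^{(n)}$ be the sum of all resulting blocks. Define $\xi_n=(g^{(n)})^-/F^--1$ on start nodes and $\xi_n=(g^{(n)})^+/F^+-1$ on end nodes. Since $g^{(n)}\preceq\rho F$, we have $|\xi_n|\le1$. Put $S_n=S_{n-1}+\xi_n$.

A group and its replacement have the same total rate. The replacement starts only at start nodes of the group, and $\lfloor S_{n-1}\rfloor$ is constant on those nodes. The same holds for end nodes. Therefore $\langle\lfloor S_{n-1}\rfloor,\xi_n\rangle=0$, and

$$\langle S_{n-1},\xi_n\rangle=\langle S_{n-1}-\lfloor S_{n-1}\rfloor,\ \xi_n\rangle\le2.$$

Since $\|\xi_n\|_2^2\le2$, it follows that $\|S_n\|_2^2\le\|S_{n-1}\|_2^2+6$. By the Cauchy–Schwarz inequality,

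$$\|S_N/N\|_1\le\sqrt2\cdot\sqrt{6N}/N\le4/\sqrt N.$$

Now take the blocks of all rounds and divide their rates by $N$. They have total rate $1$, and they satisfy the load bound in (3) and the span bound in (4). Their start and end rates differ from those of $F$ by $\|S_N/N\|_1$ in total. Reduce walk rates to remove the excess at each start node, and then at each end node. This removes a rate of at most $4/\sqrt N$ and gives (3) and (4). ∎

We will obtain labels from time stamps.

*Lemma 4:* Let $W$ be a bundle of $s$–$t$ walks in which every visit to a node has a stamp in $[0,H]$. Suppose stamps increase by at least $\ell_e$ along each link $e$, and each node receives at most $K$ distinct stamps. Then there is a $K$-label routing $h$ with $x(h)\le x(W)$ and $|h|=|W|$, in whose support every path has length at most $H$.

*Proof:* Number the stamps at each node, and use these numbers to lift the walks to $G_K$. Cancel the cycles of the resulting flow. Along each remaining arc the stamp increases by at least the length of the link, which bounds the length of every path. ∎

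Now let $f$ be a flow with $0<\mathcal M(f)<\infty$. Set

$$k=q^4,\qquad N=16q^2k^2,\qquad\text{so that}\quad 4/\sqrt N=1/(qk).$$

Put $\ell_e=d_e(x_e(f))$ on the links used by $f$, ignore the other links, and choose the time unit so that $\mathcal M(f)=k$.

Subdivide links so that each flow-carrying path has a node at every integer distance from $s$ smaller than its length. Cut each path at one such node for each distance. This gives $k$ consecutive pieces of length at most $1$, where trailing pieces may be the single node $t$. Let $F_j$ be the bundle of $j$-th pieces. Then

$$F_j^+=F_{j+1}^-,\qquad \sum_jx(F_j)=x(f).$$

Algorithm 1 builds bundles $W_{j,\tau}$ of walks that start at $s$ and have passed through $j$ blocks with total span $\tau$. We call $\tau$ the *clock*.

**Algorithm 1** Building a routing from blocks

1. Let $W_{0,0}$ be the single-node walk $s$, with rate $|f|$.
2. For $j=1,\dots,k$, and each $\tau$ with $W_{j-1,\tau}$ non-empty:
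   - Apply Lem. 3 to the share of $F_j$ for $W_{j-1,\tau}^+$.
   - Append each walk of each resulting block to an equal rate of walks of $W_{j-1,\tau}$ that end at its start node, splitting rates as needed. Discard the unused part of $W_{j-1,\tau}$.
   - Put each extended walk in $W_{j,\tau+H}$, where $H$ is the span of its new block.
3. Return $W=\rho^{-1}\sum_{\tau\le k(1+4/q)}W_{k,\tau}$.

*Theorem 3:* For every $\epsilon\in(0,1)$, every flow $f$ with finite maximum delay is $\epsilon$-realized by a $K$-label routing with

$$K\le2^{14}\lceil4/\epsilon\rceil^{42}.$$

For fixed $\epsilon$, the routing can be computed in polynomial time from the path rates and link delays of $f$, given as rational numbers.

*Proof:* If $\mathcal M(f)=0$, cancel the cycles of $f$ and use one label. Otherwise run Algorithm 1 with $q=\lceil4/\epsilon\rceil$.

*Loads.* By (3) and induction, $\sum_\tau W_{j,\tau}^+\le F_j^+$ for $j\ge1$. Hence all shares are well defined, and the final walks end at $t$. The blocks of stage $j$ have total load at most $\rho\,x(F_j)$. Summing over $j$ gives $x(W)\le x(f)$.

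*Throughput.* By (4), each stage loses at most a $1/(qk)$ fraction of the rate. Thus a rate of at least $(1-1/q)|f|$ completes all stages.

We bound the part with a large clock by the exponential moment method [14]. Let $Z_j=\sum_\tau|W_{j,\tau}|\,e^{\tau/q^2}$. For $H\in\mathcal H$ we have $H/q^2\le1/q$. The inequality $e^y\le1+y+y^2$ on $[0,1]$ then gives

$$e^{H/q^2}\le1+(1+1/q)H/q^2.$$

By (4), the blocks built for $W_{j-1,\tau}$ satisfy

$$\sum_i|g_i|\,e^{H_i/q^2}\ \le\ |W_{j-1,\tau}|\left(1+\frac{(1+1/q)^2}{q^2}\right)\ \le\ |W_{j-1,\tau}|\,e^{(1+3/q)/q^2}.$$

Therefore $Z_k\le|f|\,e^{k(1+3/q)/q^2}$. The rate with clock above $k(1+4/q)$ is at most

$$|f|\,e^{-k/q^3}=|f|\,e^{-q}\le|f|/q.$$

It follows that

$$|W|\ge(1-1/q)(1-2/q)|f|\ge(1-3/q)|f|. \tag{5}$$

*Stamps.* Give $s$ the stamp $0$. When a walk of a block with potential $\varphi$ is appended at clock $\tau$, its first node keeps its earlier stamp, and each later node $v$ gets the stamp $\tau+\varphi(v)$. By induction, the last stamp of a walk never exceeds its clock. So stamps increase by at least $\ell_e$ along each link, and all stamps in $W$ are at most $k(1+4/q)$.

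*Number of labels.* Each block gives at most one stamp to each node. There are $k$ stages, each entered with at most $kq^2$ clock values. The total number of blocks is therefore at most

$$B=k\cdot kq^2\cdot4N^3q^2=2^{14}q^{42}. \tag{6}$$

Forget the subdivision nodes and apply Lem. 4. The resulting routing $h$ has $x(h)\le x(f)$, so its actual link delays are at most $\ell_e$. Hence $\mathcal M(h)\le(1+4/q)\mathcal M(f)$, and (1) holds.

For fixed $\epsilon$, the construction consists of a constant number of minimum-cost flow computations, decompositions, and rate adjustments, on a graph of polynomial size. ∎

Applied to $f_{\mathsf{OPT}}$, Thm. 3 shows that $O(\log(1/\epsilon))$ bits always support a cost no larger than the DTC optimum, with throughput $(1-\epsilon)R$ and maximum delay $(1+\epsilon)D$. The theorem converts a given flow, and finding $f_{\mathsf{OPT}}$ remains NP-hard [1].

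## V. A Construction with Read-Only Labels

Rewriting is needed above because a node can belong to several stages. To avoid it, we merge consecutive blocks into single blocks.

*Lemma 5:* Let $\sigma\in(0,1)$ and $\Lambda>0$. Let $g_1,g_2$ be blocks of spans $H_1,H_2$, with $g_1^+=g_2^-$ and $H_1+H_2\le\Lambda$. There are at most $J=(1+8\Lambda/\sigma^3)^2$ blocks of span $H_1+H_2+\sigma$ whose sum $g$ satisfies

$$x(g)\le x(g_1)+x(g_2),\qquad g^-\le g_1^-,\qquad g^+\le g_2^+,\qquad |g|\ge(1-\sigma)|g_1|.$$

*Proof:* See the Appendix. ∎

*Theorem 4:* For every $\epsilon\in(0,1/2)$, every flow $f$ with finite maximum delay is $\epsilon$-realized by a read-only routing with $2^{O(\epsilon^{-4}\log(1/\epsilon))}$ labels.

*Proof:* As before, assume $\mathcal M(f)>0$. Run Algorithm 1 with $q=\lceil5/\epsilon\rceil$, and put $\sigma=1/(qk)$ and $\Lambda=2k$.

Group the walks of $W$ by the sequence of blocks they use. By (6), there are at most $B^k$ groups. In one group, the $j$-th pieces form a block $g_j$ of some span $H_j$. These blocks satisfy $g_j^+=g_{j+1}^-$ and $\sum_jH_j\le k(1+4/q)$.

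We claim that for each $j$ there are at most $J^{j-1}$ blocks of span $H_1+\dots+H_j+(j-1)\sigma$, with all walks starting at $s$, whose sum $g$ satisfies

$$x(g)\le\sum_{i\le j}x(g_i),\qquad g^+\le g_j^+,\qquad |g|\ge(1-\sigma)^{j-1}|g_1|.$$

For $j=1$, take $g_1$. To pass from $j$ to $j+1$, apply Lem. 5 to each current block and the share of $g_{j+1}$ for that block's end rates. All spans stay below $k(1+5/q)\le\Lambda$, so the lemma applies and the claim follows.

At $j=k$, all groups together give at most $(BJ)^k=2^{O(q^4\log q)}$ blocks of $s$–$t$ walks. Each has span at most $(1+5/q)\mathcal M(f)$. Their total load is at most $x(f)$, and by (5) their total rate is at least $(1-4/q)|f|$. Cancel cycles within each block, forget the subdivision nodes, and give each block its own label. ∎

Neither slack can be removed from Thm. 4. For throughput, this follows from Thm. 1(a) by letting $\epsilon\to0$ there. For delay, consider a unit-capacity network with constant delays. One label of a read-only routing $h$ carries a rate of at least $|h|/K$. By flow integrality, its support contains at least $|h|/K$ link-disjoint paths, each of delay at most $\mathcal M(h)$. A bounded $K$ at the exact deadline would thus contradict the unbounded integrality gap of [9].

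## VI. An Application to Unsplittable Streams

Suppose the traffic consists of streams from $s$ to $t$, each of which must use a single path. We use the theorem of Dinitz, Garg, and Goemans [15]: a single-source flow meeting demands of size at most $w$ can be made unsplittable within its support, increasing the flow on each arc by at most $w$. The theorem does not control path lengths, but in the support of a labeled routing every path is already short.

*Theorem 5:* Let links have constant delays and capacities $u_e$, and suppose some flow within the capacities has throughput $R$ and maximum delay at most $D$. Let $\epsilon\in(0,1/2)$ and $K=2^{14}\lceil4/\epsilon\rceil^{42}$. Consider streams with rates at most $w$ and total rate at most $(1-2\epsilon)R$. If $u_e\ge K^2w/\epsilon$ for every link, then each stream can be assigned one path of delay at most $(1+\epsilon)D$, with no capacity exceeded.

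*Proof:* Take the routing of Thm. 3 and scale it down to the total rate of the streams. The scaling factor is at most $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. Identify the copies of $s$, identify the copies of $t$, and apply [15].

Each stream gets a path in the support, whose delay is at most $(1+\epsilon)D$. A link has at most $K^2$ copies, so its load is at most $(1-\epsilon)u_e+K^2w\le u_e$. Project the paths to $G$ and remove any loops. ∎

## VII. Conclusion and Future Work

We asked how much state a packet needs to preserve the cost, throughput, and maximum delay of a single-unicast flow. With slack $\epsilon$ in the last two metrics, the worst-case answer is $\Theta(\log(1/\epsilon))$ rewritable bits, for any network size and any non-decreasing link functions. Read-only labels also admit a bound that depends only on $\epsilon$.

Three questions remain open. The first is the right exponent for rewritable labels, which we place between $1$ and $42$. The second is whether polynomially many read-only labels suffice. The third is whether rewritable labels allow one of the two slacks to be removed.

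## Appendix

**Proof of Thm. 1.** Write $y_+=\max(y,0)$. In both parts, $\Gamma$ is a sufficiently large constant.

(a) Choose integers $0<a<n$ with $\epsilon<a/n<1/(K\alpha)$. Connect $n$ stages in series. Each stage has a slow link of delay $1$ in parallel with a fast link of delay $\Gamma(x-n+a)_+^2$. Set $R=n$ and $D=a$.

Send one unit on each of $n$ paths, where path $i$ uses the slow links exactly in stages $i+1,\dots,i+a$ modulo $n$. Every fast link then has load $n-a$ and delay $0$, so the instance is feasible.

Suppose $h$ is read-only, with $|h|\ge(1-\epsilon)n$ and $\mathcal M(h)\le\alpha D$. If some slow link were unused, the parallel fast link would have delay at least $\Gamma(a-\epsilon n)^2>\alpha D$. So all slow links are used, and some label uses at least $n/K$ of them. The support of this label contains a path through all of those links. Its delay is at least $n/K>\alpha D$, a contradiction.

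(b) Let $n=\lceil1/\epsilon\rceil$. Join $s$ to a node $v$ by $n$ parallel links, and join $v$ to $t$ in the same way. In each stage, link $i$ has delay $i+\Gamma(x-1)_+^2$. Set $R=n$ and $D=n+1$. Pairing link $i$ with link $n+1-i$ shows that the instance is feasible.

In a routing with maximum delay at most $(1+\epsilon)D$, every load is at most $1+\epsilon$. Divide all rates by $1+\epsilon$. The loads are now at most $1$, and the throughput is some $r\ge(1-2\epsilon)n$. Let $T$ be the sum, over both stages, of link index times link load.

If a rate $y$ is placed in unit slots numbered $1,2,\dots$, the sum of slot number times rate is at least $y(y+1)/2$. For slots numbered $0,1,\dots$, it is at least $y(y-1)/2$. The first bound gives $T\ge r(r+1)$.

Let $r_\lambda$ be the rate through $(v,\lambda)$. Let $i_\lambda$ and $j_\lambda$ be the largest link indices on which this rate enters and leaves. Some path in the support uses both links, so $i_\lambda+j_\lambda\le(1+\epsilon)D$. Apply the second bound to the distances of the indices below $i_\lambda$ and $j_\lambda$. This gives

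$$T\le\sum_\lambda\big(r_\lambda(1+\epsilon)D-r_\lambda(r_\lambda-1)\big)\le r(1+\epsilon)D-r^2/K+r.$$

Hence $r(1+1/K)\le(1+\epsilon)D\le(1+\epsilon)^2n$, and

$$\frac1K\le\frac{(1+\epsilon)^2}{1-2\epsilon}-1\le6\epsilon. \qquad ∎$$

**Proof of Lem. 5.** Put $\delta=\sigma^2/4$ and $\gamma=\sigma\delta/(2\Lambda)$, so that $J=(1+1/\gamma)^2$.

A *pair* is a bundle of two-part walks. Its first parts form a block with potential $\varphi$ and span $a$, and its second parts form a block with potential $\psi$ and span $b$. Since $g_1^+=g_2^-$, we can join $g_1$ and $g_2$ into a pair with $a=H_1$ and $b=H_2$.

A node is *shared* if it lies on some first part and on some second part. A pair is *left-separated* if $\varphi\ge a-\delta$ at all shared nodes. It is *right-separated* if $\psi\le\delta$ at all shared nodes.

*Step 1: left separation.* Let $m$ be the initial rate of the pair. While the current pair is not left-separated, let $m'$ be its rate and let $U=\{v:\varphi(v)<a-\delta\}$. This set is non-empty, so $a>\delta$. Build a network from two copies of $G$, as follows.

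- The capacities in the first copy are the loads of the first parts. Those in the second copy are the loads of the second parts.
- A source feeds the first copy, with capacities equal to the start rates of the pair.
- The second copy feeds a sink, with capacities equal to the end rates of the pair.
- Each $v\in U$ has an arc of infinite capacity from its first copy to its second.

Suppose the maximum flow is at least $m'-\gamma m$. Replace the pair by a path decomposition of this flow. Every new first part ends in $U$, and $\varphi$ is non-decreasing along it, so all its nodes lie in $U$. We may therefore replace $\varphi$ by $\min(\varphi,a-\delta)$ and $a$ by $a-\delta$. This case occurs at most $H_1/\delta$ times, and each time it loses a rate of at most $\gamma m$.

Otherwise, some cut has capacity below $m'-\gamma m$. Associate with each two-part walk its source arc, its sink arc, and the links of its two parts in their respective copies. The capacity of each finite arc is at least the rate of the walks associated with it. So the walks associated with no cut arc have total rate above $\gamma m$.

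These walks form a left-separated pair. Indeed, if some $v\in U$ lay on the first part of one of them and on the second part of one of them, there would be a source-to-sink walk avoiding the cut. Output these walks as a pair, with the current potentials and spans, and remove them from the current pair. This case occurs at most $1/\gamma$ times.

When the loop ends, output the remaining pair. We obtain at most $1+1/\gamma$ left-separated pairs and lose a rate of at most $(H_1/\delta)\gamma m$.

*Step 2: right separation.* Apply the same procedure to each output pair until it is right-separated, with $m$ equal to that pair's rate and $U=\{v:\psi(v)>\delta\}$. In the maximum-flow case, every new second part starts in $U$ and stays there. We then replace $\psi$ by $(\psi-\delta)_+$ and $b$ by $b-\delta$. Left separation is preserved, because $\varphi$ and $a$ do not change and the set of shared nodes only shrinks.

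We now have at most $J$ pairs that are separated on both sides. Their total loads, start rates, and end rates are at most those of the original pair. The two steps lose a rate of at most $(\Lambda/\delta)\gamma|g_1|=\sigma|g_1|/2$.

*Step 3: a common potential.* Take one of these pairs, with spans $a\le H_1$ and $b\le H_2$. Define

$$\chi=\min(\varphi,\,a-\delta)\ \text{ on first parts},\qquad \chi=a-\delta+(\psi-\delta)_+\ \text{ on second parts}.$$

Both expressions equal $a-\delta$ at shared nodes, so $\chi$ is well defined. Its values lie in an interval of length at most $a+b$. On each link $e=(u,v)$ used by the pair, put

$$\ell'_e=\big(\ell_e-\chi(v)+\chi(u)\big)_+.$$

Along a first part, $\ell'_e$ is at most the increase of $(\varphi-a+\delta)_+$. Along a second part, it is at most the increase of $\min(\psi,\delta)$. Both functions are non-decreasing along their parts and take values in $[0,\delta]$. So every walk of the pair has $\ell'$-length at most $2\delta$.

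Apply Lem. 1 to the pair, with lengths $\ell'$ and $\theta=\sigma$. We get a bundle that is $\preceq$ the pair and has an $\ell'$-potential $\varphi'$ with values in $[0,\sigma]$. It keeps at least a fraction $1-2\delta/\sigma=1-\sigma/2$ of the rate. On its links,

$$(\chi+\varphi')(v)-(\chi+\varphi')(u)\ \ge\ \chi(v)-\chi(u)+\ell'_e\ \ge\ \ell_e.$$

Thus $\chi+\varphi'-\min\chi$, extended by zero to the other nodes, makes this bundle a block of span $H_1+H_2+\sigma$ for the lengths $\ell$. Doing this for every pair proves the lemma. ∎
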